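\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Upwind Flight with Slowly Drifting Sensors:\\ A Sharp Cost Law, and When It Forces Casting and Surging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insect or small robot that steers upwind must infer the wind from sensors whose calibration drifts. Observability analyses show that turning makes this possible, and have prompted the hypothesis that zigzag flight serves wind estimation. They do not say how an efficient flyer would turn. Here the joint estimation and control problem is solved in the limit of slow drift. The setting is planar, quasi-steady flight with smooth mirror-symmetric sensors, white measurement noise, and independent Brownian drift of the wind and the calibration. When the drift variance per unit time is of order $\eps^2$, the least loss of upwind progress over all causal strategies is asymptotic to an explicit constant times $\eps^{2/3}$. An explicit observer attains this constant without knowing the response curves of the sensors. With purely angular sensors, weaving of vanishing amplitude cannot attain even the exponent. Finally, consider a flyer at constant airspeed that sees its drift angle through a drifting gain and offset, in wind between $3-2\sqrt2\approx0.17$ and $1$ times its airspeed. Every asymptotically optimal strategy then has the same limiting form. It surges upwind and makes rare casts, equally to the left and right, at the heading where its ground speed is $\sqrt2$ times that of the surge. The model contains no odor.
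\end{abstract}

\section{Introduction}

Insects that track a plume alternate between upwind \emph{surges} and sideways \emph{casts} \cite{vBD}. The standard explanations treat a cast as a search for lost odor, and supply the searcher with the wind direction \cite{BS,infotaxis}. An airborne animal has to work that direction out. The classical method is to turn until the ground no longer appears to slide sideways \cite{Kennedy}. However, an offset in the visual sensor makes this rule settle on the wrong heading, and in straight flight a change of offset looks like a change of wind.

Van Breugel \cite{vB} showed by rank calculations that turns make the wind direction locally observable from uncalibrated angular sensors, provided the calibration stays fixed during the maneuver. That paper raised the problems of changing calibrations and of building a reliable observer. It also proposed that wind estimation may help explain why insects zigzag. An older proposal attributes zigzags to imprecise upwind steering \cite{PK}. Later studies compared maneuvers numerically, through estimator performance \cite{anemo} and Fisher information \cite{bounds}. For a class of systems with adapting sensors, Sontag, Biswas and Cowan \cite{SBC} proved that output feedback cannot stabilize an isolated equilibrium, and left open how best to combine sensing movements with the task. Sensing movements have been documented and modeled in many species \cite{Chen}, and often come in bursts \cite{Biswas}. These works do not determine the best possible strategy or prove what form it must take.

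This is a problem of dual control \cite{Feldbaum}, since every turn buys information and costs progress. For fixed unknown parameters, sharp asymptotic costs are known in several settings \cite{GL,sharp}, and the idea of comparing actions by information per unit loss comes from that literature. For changing parameters there are structural results for two-state models \cite{KR}, and orders of growth, including two-thirds powers \cite{KZ}.

This paper treats planar, quasi-steady flight with mirror-symmetric sensors, in the limit where the wind and the calibration drift slowly. Theorem~\ref{thm:cost} gives the exact leading cost over all causal strategies, and an observer that attains it. Theorem~\ref{thm:shape} shows that angular sensors force rare maneuvers of finite size. When the best maneuver is unique up to reflection and nondegenerate, it also gives the time that \emph{every} asymptotically optimal strategy spends on each side of the wind. Theorem~\ref{thm:vision} checks these conditions for vision at constant airspeed, over a stated range of wind speeds, and computes the casting angle. Within this model, casting and surging therefore follow from wind estimation alone. As in \cite{vB}, the agent is called a \emph{fly}.

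\section{System Model}

Identify the horizontal plane with $\mathbb{C}$, and let $\zeta_t$ be the direction \emph{from} which the wind blows. Flight is quasi-steady: we neglect inertia and let the fly choose its air velocity
\[
u_t\in\U=\{u\in\mathbb{C}: s_0\le|u|\le1\},\qquad 0<s_0\le1 .
\]
Constant airspeed is the case $s_0=1$. Directions refer to the fly's compass, so a drifting compass offset is part of $\zeta$. In wind-aligned coordinates the air velocity is $X_t=u_te^{-i\zeta_t}$. If the wind speed is $\rho$, the ground velocity is $X_t-\rho$, and upwind progress is fastest at $X=1$. The expected loss of progress is
\begin{equation}
J=\E\int_0^T\ell(X_t)\,dt,\qquad \ell(X)=1-\re X .
\end{equation}

\subsection{Sensor measurements}

The fly observes an $\R^n$-valued signal
\begin{equation}\label{eq:Y}
dY_t=\big(b_t+F(X_t,Z_t)\big)\,dt+\eps\,dB_t,\qquad Y_0=0,
\end{equation}
where $B$ is a standard Brownian motion. The vector $b_t$ holds the sensor offsets. The vector $Z_t\in\R^d$ holds everything else that shapes the response, such as wind speed, gains and nonlinear distortions. The processes $\zeta,b,Z$ are Brownian motions with covariance rates $q_\zeta$, $q_bI_n$ and $I_d$, where $q_\zeta,q_b>0$. They are independent of each other and of $B$. They start from arbitrary fixed values at time $-1$, so they are uncertain at takeoff.

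Time is measured here on the scale of the drift. In \emph{physical time} $t/\eps^2$, the sensor noise has unit intensity and the drift has variance of order $\eps^2$ per unit time. Thus $\eps\to0$ is the limit of slow drift.

We assume that $F(X,z)$ is smooth near $\U\times\R^d$ and periodic in each coordinate of $z$. Periodicity keeps gains and wind speeds within fixed ranges. We make two more assumptions.
\begin{itemize}
\item[(A1)] \emph{Mirror symmetry.} $F(\bar X,z)=MF(X,z)$, where $M$ is diagonal with entries $\pm1$.
\item[(A2)] \emph{One channel tells left from right.} $M_{11}=-1$, and $\int_0^{2\pi}F_1(e^{ix},z)\sin x\,dx>0$ for all $z$.
\end{itemize}
Reflection reverses angles and preserves magnitudes, so we call the sensors \emph{angular} if $M=-I$. The main example is the visual drift angle between course and heading,
\begin{equation}\label{eq:vision}
F(X,z)=k(z_2)\,\arg\frac{X-\rho(z_1)}{X},\qquad k>0,\quad 0<\rho<s_0 .
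\end{equation}
In steady flight without sideslip, the airflow angle of \cite{vB} is zero in every wind, so it adds nothing to \eqref{eq:vision}.

A \emph{strategy} makes $u_t$ a progressively measurable function of the past of $Y$ and of an independent random seed. We require that \eqref{eq:Y} then have a solution adapted to the filtration of $\zeta,b,Z,B$ and the seed. A strategy may depend on $\eps$ and on the whole model. Let $J_\eps^*$ be the infimum of $J$ over all strategies.

\subsection{Information per unit loss}

Write $F'(X,z)=\partial_\theta F(e^{i\theta}X,z)|_{\theta=0}$, and write $F_z$ for the Jacobian in $z$. At $X=1$, a small rotation $\varphi$ of the wind is masked by the offset change $F'(1,z)\varphi$. Moving to $X$ exposes a signal $-\Delta(X,z)\varphi$, where
\begin{equation}
\Delta(X,z)=F'(X,z)-F'(1,z).
\end{equation}
Define
\begin{equation}\label{eq:defs}
A(X,z)=\frac{|\Delta(X,z)|^2}{\ell(X)},\quad
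\Gamma(z)=\sup_{X\in\U\setminus\{1\}}A(X,z),\quad
\frac1{q(z)}=\frac1{q_\zeta}+\frac{|F'(1,z)|^2}{q_b},\quad
p=\Big(\frac{4q}{\Gamma}\Big)^{1/3}.
\end{equation}
Thus $A$ is the information gained per unit of lost progress, and $q$ is the variance rate of the masked drift.

Throughout, $\delta=\eps^{2/3}$, and $c,C$ are positive constants independent of $\eps$. On $\U$ we have $|X-1|^2\le2\ell(X)$. Hence $A$ is bounded and is Lipschitz in $z$ uniformly in $X$, so $\Gamma$ is Lipschitz. By (A2), $F_1'$ is not constant on the unit circle, so $\Gamma\ge c$. For angular sensors, $F(e^{ix},z)$ is odd in $x$, so its value and second derivative vanish at $x=0$. Then $|\Delta(se^{ix},z)|\le C(x^2+1-s)$ for $|x|\le\pi$, which gives
\begin{equation}\label{eq:angular}
|\Delta(X,z)|\le C\ell(X),\qquad F_z(1,z)=0\qquad\text{(angular sensors).}
\end{equation}

\section{Information Inequalities (a review)}

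A rank test asks whether a perturbation of the state changes the measurements. An information inequality turns the size of that change into a bound on the error. We use a path-space form of the van Trees inequality \cite{GillLevit}. Its use in filtering goes back to Bobrovsky and Zakai \cite{BZ}, and the proof by adapted shifts follows Bismut \cite{Bismut}. See \cite{ZS} for van Trees bounds in adaptive control.

\begin{lemma}\label{lem:vT}
Fix a strategy and a time $t$. Let $\Psi$ be a bounded functional of the paths of $u$ and $\zeta$ on $[0,t]$, differentiable and uniformly Lipschitz in $\zeta$ for the supremum norm. Let $(\varphi,g,\psi)$ be an adapted, absolutely continuous process on $[-1,t]$ with values in $\R\times\R^n\times\R^d$. Suppose that it vanishes at $-1$ and has derivative in $L^2(ds\times\mathbb{P})$. Then
\begin{equation}\label{eq:vT}
\E\Psi^2\ge-2\,\E\,\partial_\varphi\Psi
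-\E\int_{-1}^t\Big(\frac{\dot\varphi^2}{q_\zeta}+\frac{|\dot g|^2}{q_b}+|\dot\psi|^2\Big)ds
-\frac1{\eps^2}\,\E\int_0^t|g-\varphi F'+F_z\psi|^2ds .
\end{equation}
Here $\partial_\varphi$ is the derivative as $\zeta$ moves in the direction $\varphi$ with $u$ fixed, and $F',F_z$ are evaluated at $(X_s,Z_s)$.
\end{lemma}

\begin{proof}
The joint law of $(\zeta,b,Z,Y)$ and the seed is the same for every weak solution of the closed loop. Indeed, Girsanov's theorem removes the bounded drift $F$, with a density that is a fixed functional of these variables.

First suppose that the derivatives of $\varphi,g,\psi$ are bounded. Replace $(\zeta,b,Z)$ by $(\zeta,b,Z)+\sigma(\varphi,g,\psi)$, and replace $B$ by
\[
B-\eps^{-1}\int_0^\cdot\big[\sigma g+F(Xe^{-i\sigma\varphi},Z+\sigma\psi)-F(X,Z)\big]ds .
\]
The same $Y$ and $u$ still satisfy \eqref{eq:Y}. By Girsanov's theorem, the shifted processes are again independent Brownian motions under a measure whose density is $1-\sigma S+o(\sigma)$ in $L^2$, where
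\[
S=\int_{-1}^t\Big(\frac{\dot\varphi\,d\zeta}{q_\zeta}+\frac{\dot g\cdot db}{q_b}+\dot\psi\cdot dZ\Big)-\frac1\eps\int_0^t(g-\varphi F'+F_z\psi)\cdot dB .
\]
By uniqueness in law, the expectation of the shifted $\Psi$ under this measure does not depend on $\sigma$. Differentiating at $\sigma=0$ gives $\E\,\partial_\varphi\Psi=\E[\Psi S]$. Expanding $\E(\Psi+S)^2\ge0$ and using It\^o's isometry gives \eqref{eq:vT}. For the general case, truncate the derivatives and pass to the limit in $L^2$.
\end{proof}

\section{Analysis}

We begin with a known offset, as a benchmark. We then let the whole calibration drift, and find first the optimal cost and then the form of optimal flight.

\subsection{Flying upwind with a known offset}

\begin{proposition}\label{prop:cal}
Suppose that the sensor is \eqref{eq:vision} and that $b_t$ is revealed to the fly. Then the rule $u=e^{i\theta}$, $d\theta=-\eps^{-1}(dY-b\,dt)$, $\theta_0=0$, has $J=O(\eps)$.
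\end{proposition}

\begin{proof}
The error $x=\theta-\zeta$ satisfies $dx=-\eps^{-1}F(e^{ix},Z)\,dt-dB-d\zeta$, and $F(e^{ix},z)\sin x\ge c\sin^2x$. Put $D=(1+q_\zeta)/2$, $K=2D/c$, $\ell=1-\cos x$ and $w=1+\cos x+K\eps$. Since $w\ge K\eps$, the It\^o drift of $-\log w$ is at most
\[
-\frac{c\sin^2x}{\eps w}+D\Big(\frac{\cos x}{w}+\frac{\sin^2x}{w^2}\Big)
\le\frac{D}{K\eps}\cdot\frac{K\eps\cos x-\sin^2x}{w}
=\frac{D}{K\eps}\Big(\frac{K\eps}{w}-\ell\Big).
\]
If $\cos x\le-\frac12$, then $K\eps/w\le1\le2\ell/3$. Otherwise $K\eps/w\le2K\eps$. So the drift is at most $2D-D\ell/(3K\eps)$. Now integrate and take expectations. The function $-\log w$ is bounded below, and its initial expectation is bounded above because $x_0$ is Gaussian.
\end{proof}

This is the classical rule of \cite{Kennedy}. It copes with drifting wind and gain at a cost of order $\eps$, with no deliberate maneuvers.

\subsection{Flying upwind with a drifting calibration}

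\begin{theorem}\label{thm:cost}
For the model of Section II,
\begin{equation}\label{eq:law}
\lim_{\eps\to0}\ \eps^{-2/3}J_\eps^*=\frac34\,\E\int_0^Tp(Z_t)\,dt .
\end{equation}
The limit is attained by strategies that depend only on $\eps,q_\zeta,q_b,M,s_0$, and whose command $u$ changes at a bounded rate in physical time.
\end{theorem}

In particular, neither knowledge of $F$ nor unlimited agility improves the leading cost.

\subsubsection{A lower bound for all strategies}

Consider any family of strategies, indexed by $\eps$, with $J=O(\delta)$. Unmarked time integrals are over $[0,T]$. A heading error could itself be informative, so we first separate slow pointing errors from fast maneuvers. Put $\lambda=\eps^{5/6}$ and $\eta=\eps^{1/6}$, and define low-pass filters by
\[
\lambda\dot\xi=\im X-\xi,\qquad \lambda\dot{\tilde Z}=Z-\tilde Z,\qquad \xi_0=0,\quad\tilde Z_0=0 .
\]
Set
\[
\Psi_t=\eta\tanh(\xi_t/\eta),\qquad a_t=\arcsin\Psi_t,\qquad V_t=X_te^{-ia_t}.
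\]
The angle $a$ is the pointing error, and $V$ is the maneuver relative to it. We have $|V-X|\le|a|\le C\eta$. The filter is a contraction in $L^2$, and $(\im X)^2\le2\ell(X)$. Together with the Brownian scaling of $Z$, this gives
\begin{equation}\label{eq:filters}
\E\int\Psi^2=O(\delta),\qquad \E\int|Z-\tilde Z|^2=O(\lambda)=o(\delta),\qquad
\E\int\big(\dot a^2+|\dot{\tilde Z}|^2\big)=O(\delta/\lambda^2)=o(\delta^{-2}).
\end{equation}

\begin{lemma}\label{lem:split}
$J\ge\E\int\ell(V)+\frac12\E\int\Psi^2-o(\delta)$.
\end{lemma}

\begin{proof}
Since $\re X\le1$, we have $\ell(V)\le\ell(X)+(1-\cos a)-\Psi\im X$. Also,
\[
\int\Psi\im X=\int\Psi\xi+\lambda\eta^2\log\cosh(\xi_T/\eta)\ge\int\Psi^2 .
\]
Finally, $\Psi^2-(1-\cos a)=\cos a\,(1-\cos a)\ge\frac12\sqrt{1-\eta^2}\,\Psi^2$. Combine these three facts and use \eqref{eq:filters}.
\end{proof}

Call a family of adapted, absolutely continuous processes $f$ \emph{slow} if it is uniformly bounded, $f_0$ is deterministic, and $\E\int|\dot f|^2=o(\delta^{-2})$. The next inequality has free slow multipliers $r$ and $\nu$. Constant multipliers give the cost. Multipliers that depend on the fly's past maneuvers will give the form of optimal flight.

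\begin{proposition}\label{prop:master}
Suppose that $J=O(\delta)$. Let $\gamma(z)$ be positive, periodic and Lipschitz, and put $p_\gamma=(4q/\gamma)^{1/3}$. Let $r$ and $\nu$ be slow, with values in $\R$ and $\R^d$, and take $\nu=0$ unless the sensors are angular. Then
\begin{equation}\label{eq:master}
\frac J\delta\ge\E\int p_\gamma\Big(r-\frac{r^2+q|\nu|^2}{4}\Big)
+\frac1\delta\,\E\int\Big(\ell(V)-\frac{|r\Delta(V,Z)-F_z(V,Z)\nu|^2}{\gamma}\Big)-o(1),
\end{equation}
where $p_\gamma,q,\gamma$ are evaluated at $Z_t$.
\end{proposition}

\begin{proof}
For $0\le s\le t\le T$, put
\[
P_s=\delta p_\gamma(\tilde Z_s),\qquad L_s=\frac{P_s}{q(\tilde Z_s)},\qquad \Lambda(t,s)=P_se^{-(t-s)/L_s},
\]
\[
H_s(X,z)=r_sF'(X,z)-F_z(X,z)\nu_s,\qquad w_s=\big(r_s,\ H_s(e^{ia_s},\tilde Z_s),\ \nu_s\big).
\]
Both $P$ and $L$ lie between $c\delta$ and $C\delta$, and $w$ is slow by \eqref{eq:filters}. For each $t$, apply Lemma~\ref{lem:vT} to $\Psi_t$ with $(\varphi,g,\psi)_s=\Lambda(t,s)w_s$. This shift is deterministic at $s=0$, so we may extend it linearly to zero at $s=-1$. We integrate the three terms on the right of \eqref{eq:vT} over $t$.

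\emph{First term.} Differentiating the definition of $\Psi_t$ gives
\[
-\partial_\varphi\Psi_t=\Big(1-\frac{\Psi_t^2}{\eta^2}\Big)\int_0^t\frac{e^{-(t-s)/\lambda}}{\lambda}\big(1-\ell(X_s)\big)\Lambda(t,s)\,r_s\,ds .
\]
Dropping $\Psi^2/\eta^2$ and $\ell$ changes the expected integral by $O(\delta^2/\eta^2)=o(\delta)$. Moreover,
\[
\int_s^T\lambda^{-1}e^{-(t-s)/\lambda}\Lambda(t,s)\,dt=P_s\big(1+O(\lambda/\delta)+O(e^{-(T-s)/\lambda})\big).
\]
So the first term contributes $2\E\int Pr+o(\delta)$.

\emph{Second term.} The interval $[-1,0]$ costs $O(\delta^3)$. For $s>0$,
\[
\partial_s(\Lambda w)=\frac{\Lambda}{L}\,w+\Lambda\cdot O\Big(\Big(1+\frac{t-s}{\delta}\Big)|\dot{\tilde Z}|+|\dot w|\Big).
\]
Since $\int_s^\infty\Lambda^2(1+(t-s)/\delta)^2dt=O(\delta^3)$, the remainder has squared norm $\delta^3o(\delta^{-2})=o(\delta)$ in $L^2(dt\,ds\,d\mathbb{P})$. For the main part we use
\[
\int_s^\infty(\Lambda/L)^2dt=\tfrac12Pq(\tilde Z),\qquad H(e^{ia},\tilde Z)=rF'(1,\tilde Z)+O(\eta),
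\]
where the second identity uses \eqref{eq:angular} if $\nu\ne0$. By the definition of $q$, the second term subtracts at most
\[
\tfrac12\,\E\int P\big(r^2+q(\tilde Z)|\nu|^2\big)+o(\delta).
\]

\emph{Third term.} The integrand is $\Lambda^2|H(X,Z)-H(e^{ia},\tilde Z)|^2$. Because $\delta^3=\eps^2$, we have $\eps^{-2}\int_s^\infty\Lambda^2dt=2/\gamma(\tilde Z_s)$. The map $V\mapsto H(Ve^{ia},Z)-H(V,Z)$ has Lipschitz constant $O(\eta)$, so
\[
\frac{H(X,Z)-H(e^{ia},\tilde Z)}{\gamma(\tilde Z)^{1/2}}
=\frac{H(V,Z)-H(1,Z)}{\gamma(Z)^{1/2}}+O\big(\eta|V-1|+|Z-\tilde Z|\big).
\]
Lemma~\ref{lem:split} gives $\E\int|V-1|^2=O(\delta)$. Hence the first expression on the right has squared norm $O(\delta)$, and the error has squared norm $o(\delta)$. The third term therefore subtracts at most
\[
2\,\E\int\gamma^{-1}|r\Delta(V,Z)-F_z(V,Z)\nu|^2+o(\delta).
\]

In the first two terms, $\tilde Z$ can be replaced by $Z$ at a cost $o(\delta)$. Inserting the resulting bound on $\E\int\Psi^2$ into Lemma~\ref{lem:split} proves \eqref{eq:master}.
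\end{proof}

Now take $\gamma=\Gamma$, $r=1$ and $\nu=0$. The second integrand in \eqref{eq:master} is nonnegative by the definition of $\Gamma$, so $J/\delta\ge\frac34\E\int p-o(1)$. This applies along any sequence $\eps\to0$ on which $J/\delta$ is bounded, which proves the lower bound in \eqref{eq:law}.

\subsubsection{An observer that attains the bound}

The observer has two loops. A fast loop holds a weighted sum of the compass and sensor readings at a set point. A slow loop corrects the set point using mirror-image pairs of casts, in the manner of Kiefer and Wolfowitz \cite{KW}. The unknown shape of $F$ cancels from each pair, much as an unknown symmetric density does in the estimation of its center \cite{Stone}.

Put $h=\eps^{1/60}$, so that $\sqrt\delta=h^{20}$ and $\sqrt\eps=h^{30}$. The symbol $\tilde O$ hides powers of $\log(1/\eps)$. A \emph{reading} is the increment of $Y$ while a command is held, divided by the holding time. Each hold is preceded by a gap of length $\eps^2$, in which $u$ moves within $\U$ to its new value at a bounded physical rate.

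We will repeatedly bound Gaussian variables and Brownian oscillations by $\log(1/\eps)$ times their standard scale. Only polynomially many such bounds are used, so the probability that any fails is smaller than every power of $\eps$. Since $\ell\le2$, failures contribute negligibly to $J$.

Divide time into epochs of length $h^6$. Each epoch consists of a survey followed by cycles.

\emph{Survey.} Let $N=\lceil h^{-4}\rceil$. Form a polar grid from the headings $2\pi j/N$ and from $N$ equally spaced speeds running from $s_0$ to $1$. Hold each grid command $u$ for time $\eps$. This takes time $O(h^{52})=o(\delta h^6)$ and gives readings
\[
y(u)=b+F(ue^{-i\zeta},Z)+\tilde O(h^{26}),
\]
where $\zeta,b,Z$ are evaluated at the end of the survey. By (A2), the sum over grid headings satisfies
\[
\frac iN\sum_\theta y_1(e^{i\theta})e^{-i\theta}=c_1(Z)e^{-i\zeta}+O(h^4),\qquad c_1(Z)\ge c .
\]
Rounding minus its argument to the grid gives a heading $\theta_0=\zeta+O(h^4)$. Here we shift $\zeta$ by a multiple of $2\pi$, fixed for the epoch.

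For each grid point $X$, the difference quotient of $y$ in heading at $Xe^{i\theta_0}$ estimates $F'(X,Z)$ within $O(h^4)$. Let $\hat m$ be the estimate of $F'(1,Z)$. Set to zero its entries with $M_{jj}=1$, since the true entries vanish by (A1). Among grid points with $\ell\ge h^2$, choose $\hat X$ to maximize the estimated value of $A$. Let $\hat\Delta$ be the estimate of $\Delta(\hat X,Z)$, and put $\hat\Gamma=|\hat\Delta|^2/\ell(\hat X)$.

The estimates of $A$ at these points have error $O(h^3)$. The maximum of the true $A$ over them tends to $\Gamma(z)$ for each $z$. The convergence is uniform, because these maxima are periodic and uniformly Lipschitz in $z$. Thus $\hat\Gamma=\Gamma(Z)+o(1)$ and $|\hat\Delta|\ge ch$. Define $\hat q$ and $\hat p$ from $\hat m$ and $\hat\Gamma$ by \eqref{eq:defs}, and set
\[
\kappa=\frac{\hat q\,\hat m}{q_b},\qquad \alpha=\frac{\hat q}{q_\zeta}=1-\kappa\cdot\hat m,\qquad
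\tau=\frac{\eps\delta\hat p}{8\ell(\hat X)},\qquad G=\frac{\eps\hat q}{\delta\hat p}.
\]
Then $\tau=o(\eps)$ and $G=o(1)$. If a failed survey leaves these quantities undefined, or gives $\tau>\eps/4$, the fly keeps a fixed command for the rest of the epoch.

\emph{Cycles.} Each cycle lasts $\eps$. In cycle $j$, hold $\hat Xe^{i\theta_j}$ for time $\tau$, then $\overline{\hat X}e^{i\theta_j}$ for time $\tau$, and then $e^{i\theta_j}$ for the remainder. Call the readings $y_j^+,y_j^-,y_j^0$. Starting from the set point $\chi_0=\alpha\theta_0+\kappa\cdot y(e^{i\theta_0})$, update
\begin{equation}\label{eq:observer}
\begin{aligned}
D_j&=\frac{\hat\Delta\cdot\big[(y_j^+-y_j^0)-M(y_j^--y_j^0)\big]}{2|\hat\Delta|^2},\\
\chi_{j+1}&=\chi_j-GD_j,\\
\theta_{j+1}&=(1-\alpha)\theta_j+\chi_{j+1}-\kappa\cdot y_j^0 .
\end{aligned}
\end{equation}

\emph{Error analysis.} Condition on the past up to the end of a successful survey. A subscript $j$ on a continuous process denotes its value at the start of cycle $j$. The process $\beta=\alpha\zeta+\kappa\cdot b$ is a Brownian motion with variance rate $\alpha^2q_\zeta+|\kappa|^2q_b=\hat q$. Put $e_j=\theta_j-\zeta_j$ and $v_j=\chi_j-\beta_j$.

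Within a cycle, $\zeta,b,Z$ move by $\tilde O(h^{30})$, and the noise in $y_j^0$ is $\tilde O(h^{30})$. Within the epoch, $Z$ moves by $\tilde O(h^3)$. Let $\Phi(e)=F(\hat Xe^{ie},Z_j)-F(e^{ie},Z_j)$. Apart from noise and drift within the cycle, (A1) shows that the bracket in $D_j$ equals
\[
\Phi(e_j)-\Phi(-e_j)=2\Delta(\hat X,Z_j)e_j+O(|e_j|^3).
\]
By (A1) we also have $\kappa\cdot F(1,z)=0$, so
\[
\kappa\cdot F(e^{ie_j},Z_j)=(1-\alpha)e_j+\tilde O(h^3|e_j|+e_j^2).
\]
Consequently, whenever $|e_j|\le h^2$,
\begin{equation}\label{eq:errors}
D_j=e_j+\omega_j+\tilde O(h^2|e_j|+h^{29}),\qquad e_{j+1}=v_{j+1}+\tilde O(h^2|e_j|+h^{29}).
\end{equation}
Here $\omega_j$ is the contribution of $B$ to $D_j$. The $\omega_j$ are independent centered Gaussians, independent of $\beta$, with variance $(1+o(1))\eps^2/(2\tau|\hat\Delta|^2)$. The choices of $\tau$ and $G$ give $G^2\E\omega_j^2=(1+o(1))\hat q\eps$.

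Compare $v$ with the Gaussian sequence
\[
v^\circ_{j+1}=(1-G)v_j^\circ-G\omega_j-(\beta_{j+1}-\beta_j),\qquad v_0^\circ=0 .
\]
It satisfies
\begin{equation}\label{eq:var}
\E(v_j^\circ)^2\le\frac{(2+o(1))\hat q\eps}{2G-G^2}=(1+o(1))\,\delta\hat p ,
\end{equation}
so we may assume $v_j^\circ=\tilde O(h^{20})$. Let $R_j=h^{21}+Kh^4(1-G/2)^j$. We claim that, for a large constant $K$ and small $\eps$,
\begin{equation}\label{eq:induct}
|v_j-v_j^\circ|\le R_j,\qquad |e_j-v_j|\le R_j/4 .
\end{equation}
This holds for $j=0$, because $e_0$ and $v_0$ are $O(h^4)$. If it holds for $j$, then $|e_j|\le|v_j^\circ|+2R_j\le h^2$. Both error terms in \eqref{eq:errors} are then $\tilde O(hR_j)$, and hence at most $R_j/8$. It follows that
\[
|v_{j+1}-v_{j+1}^\circ|\le(1-G)R_j+\tfrac14GR_j+\tfrac18GR_j\le R_{j+1},\qquad
|e_{j+1}-v_{j+1}|\le\tfrac18R_j\le\tfrac14R_{j+1},
\]
which proves the claim.

\emph{Cost.} Over one epoch, $\eps\sum_jR_j^2=O(h^{48}+h^8\eps/G)=o(\delta h^6)$. During a surge, $\ell\le\frac12(|e_j|+\tilde O(h^{30}))^2$. By \eqref{eq:var} and \eqref{eq:induct}, the expected cost of the surges is at most $(\hat p/2+o(1))\delta h^6$. During a cast the pointing error is at most $2h^2$, while $\ell(\hat X)\ge h^2$, so $\ell\le(1+O(h))\ell(\hat X)$. By the choice of $\tau$, the casts cost at most $(\hat p/4+o(1))\delta h^6$. The survey, the gaps and an unfinished last cycle cost $o(\delta h^6)$.

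Finally, $\hat p=p(Z)+o(1)$, uniformly over epochs. Summing over the epochs gives a Riemann sum, and $J\le\frac34\delta\,\E\int p(Z_t)\,dt+o(\delta)$. This completes the proof of Theorem~\ref{thm:cost}. \hfill$\square$

\subsection{The form of optimal flight with angular sensors}

Call a family of strategies \emph{asymptotically optimal} if $J/J_\eps^*\to1$.

\begin{theorem}\label{thm:shape}
Suppose that the sensors are angular.
\begin{itemize}
\item[(a)] If $J=O(\delta)$, there is $c>0$ such that, for small $\eps$, the expected time spent in $\{|X_t-1|>c\}$ lies between $c\delta$ and $C\delta$.
\item[(b)] Suppose that, for each $z$, the maximizers of $A(\cdot,z)$ are exactly a point $X^*(z)$ and its conjugate. Suppose also that, for almost every $z$ at which $X^*$ is not real,
\begin{equation}\label{eq:nondeg}
F_z(X^*,z)^{\mathsf T}\Delta(X^*,z)\ne0 .
\end{equation}
Then every asymptotically optimal family satisfies
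\begin{equation}\label{eq:occupation}
\frac1\delta\int_0^Tf(t,X_t)\,dt\ \longrightarrow\ \int_0^T\frac{p(Z_t)}{8\,\ell(X_t^*)}\Big[f(t,X_t^*)+f(t,\overline{X_t^*})\Big]dt
\end{equation}
in probability. Here $X_t^*=X^*(Z_t)$, and $f$ is any continuous function on $[0,T]\times\U$ that vanishes near $X=1$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:nondeg} says that, during a cast to one side, some drifting parameter partly imitates a rotation of the wind.

\begin{proof}
(a) Let $J\le K\delta$. Choose a constant $\gamma$ so small that $\frac34\E\int p_\gamma\ge K+1$. By \eqref{eq:angular}, there is $c_0>0$ such that $|\Delta(V,z)|^2\le\gamma\ell(V)$ whenever $|V-1|\le2c_0$. Proposition~\ref{prop:master}, with $r=1$ and $\nu=0$, gives
\[
K\ge K+1-C\delta^{-1}\,\E\big|\{t:|V_t-1|>2c_0\}\big|-o(1).
\]
Since $|V-X|\le C\eta$, the lower bound follows. The upper bound follows from $|X-1|^2\le2\ell(X)$.

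(b) Let $\mu_\eps$ be the random measure on $[0,T]\times\U$ that is the image of $\delta^{-1}\ell(V_t)\,dt$ under $t\mapsto(t,V_t)$. Its expected mass is bounded, by Lemma~\ref{lem:split}. Put
\[
Q(X,z)=\frac{F_z(X,z)^{\mathsf T}\Delta(X,z)}{\Gamma(z)\,\ell(X)} .
\]
By \eqref{eq:angular}, $|F_z|^2\le C\ell$, and both $A$ and $Q$ extend continuously by zero to $X=1$. Under reflection $F_z$ is odd and $\Delta$ is even, so $Q(\bar X,z)=-Q(X,z)$.

Apply \eqref{eq:master} with $\gamma=\Gamma$, and use $J/\delta\to\frac34\E\int p$. For all slow $r$ and $\nu$ we obtain
\begin{equation}\label{eq:variation}
\E\int p\Big(r-\frac34-\frac{r^2+q|\nu|^2}{4}\Big)dt
+\E\int\Big(1-\frac{r^2A}{\Gamma}+2r\,\nu\cdot Q-C|\nu|^2\Big)d\mu_\eps\le o(1).
\end{equation}
The choice $r=1$, $\nu=0$ gives
\begin{equation}\label{eq:support}
\E\int(1-A/\Gamma)\,d\mu_\eps\to0 .
\end{equation}

Next, record the excess casting and the left-right imbalance in the process
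\[
W_t=\Big(\mu_\eps([0,t]\times\U)-\frac14\int_0^tp\,ds,\ \ \int_{[0,t]\times\U}Q\,d\mu_\eps\Big)\in\R\times\R^d .
\]
Let $\phi=(\phi^0,\phi^1)$ be slow and let $0<\sigma<1$. Substitute $r=1-\sigma\phi^0$ and $\nu=\sigma\phi^1$ in \eqref{eq:variation}, and use $A\le\Gamma$. The result is $2\sigma\,\E\int\phi\cdot dW\le C\sigma^2+o(1)$. Letting $\eps\to0$ and then $\sigma\to0$ yields
\begin{equation}\label{eq:test}
\limsup_{\eps\to0}\ \E\int\phi\cdot dW\le0 .
\end{equation}
Now put $\Theta(x)=\sqrt{1+|x|^2}-1$ and $\phi_t=(1+T-t)\nabla\Theta(W_t)$. This process is bounded and adapted, and it vanishes at $t=0$. It is slow, because
\[
\E\int|\dot W|^2\le C+C\delta^{-2}\,\E\int\ell(V)=O(\delta^{-1}).
\]
Integration by parts gives $\int\phi\cdot dW=\Theta(W_T)+\int\Theta(W_t)\,dt$. By \eqref{eq:test}, this nonnegative quantity tends to zero in mean.

Thus every sequence $\eps\to0$ has a subsequence along which, almost surely, $W_T\to0$, $W_t\to0$ for almost every $t$, and the integral in \eqref{eq:support} tends to zero. Fix such an outcome. The masses of the $\mu_\eps$ are bounded, so it suffices to identify an arbitrary weak limit $\mu$.

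The first component of $W$ shows that the time marginal of $\mu$ is $\frac14p(Z_t)\,dt$. By \eqref{eq:support}, its conditional law at almost every time $t$ puts some weight $\pi_t$ on $X_t^*$ and the rest on $\overline{X_t^*}$. The second component of $W$ then gives
\[
(2\pi_t-1)\,Q(X_t^*,Z_t)=0\qquad\text{for almost every }t .
\]
Almost surely, $Z$ spends no time in a given null set. Hence \eqref{eq:nondeg} forces $\pi_t=\frac12$ at almost every time when the two points differ. This determines $\mu$.

Testing against the continuous function $f/\ell$ proves \eqref{eq:occupation} with $V$ in place of $X$. Finally, $|f(t,X_t)-f(t,V_t)|\le o(1)\,\ell(V_t)$ uniformly, because $|X-V|\le C\eta$ and $f$ vanishes near $X=1$.
\end{proof}

Part (a) rules out probing of vanishing amplitude, such as the small dither used in extremum seeking \cite{KWang}. If excursions beyond every fixed size take expected time $o(\delta)$, then $J/\delta\to\infty$. In part (b), the casts cost $\delta p/4$ per unit time, which is one third of the total in \eqref{eq:law}. If $X^*$ is never real, both sides are visited in every fixed time interval with probability tending to one. The number of left-right reversals then tends to infinity in probability.

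The restriction to angular sensors cannot be dropped from part (a). Take $s_0=1$, and let the fly measure its ground velocity in Cartesian body coordinates, so that $F(e^{ix},z)=(\rho\sin x,\,1-\rho\cos x)$. Then $A\equiv2\rho^2$. The analysis of \eqref{eq:observer} now applies to any grid point $\hat X$ with $\ell(\hat X)\ge h^2$, so weaving of vanishing amplitude is asymptotically optimal.

\subsection{The casting angle for vision}

\begin{theorem}\label{thm:vision}
Let the sensor be \eqref{eq:vision}, with $dk/dz_2\ne0$ almost everywhere. Assume that one of the following holds for all $z$:
\begin{itemize}
\item[(i)] the airspeed is constant, and $3-2\sqrt2<\rho<1$;
\item[(ii)] $\rho\ge\frac12$, and braking can reduce the upwind ground speed by at most a quarter, that is, $s_0-\rho\ge\frac34(1-\rho)$.
\end{itemize}
Then every asymptotically optimal family satisfies \eqref{eq:occupation}, with $X^*=e^{ix^*}$ and
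\begin{equation}\label{eq:angle}
\cos x^*=1-\frac{(1-\rho)^2}{2\rho},\qquad \Gamma=\frac{k^2\rho(1+\rho)^2}{8(1-\rho)^4}.
\end{equation}
At $X^*$ the ground speed is $\sqrt2\,(1-\rho)$, and the course makes an angle $\arccos\frac{3\rho-1}{2\sqrt2\,\rho}$ with the upwind direction.
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:vision} gives $F'=k\rho\re\frac1{X-\rho}$. Write $v_0=1-\rho$. On $|X|=1$ we have $\re(X-\rho)=v_0-\ell$ and $|X-\rho|^2=v_0^2+2\rho\ell$. Therefore
\[
A=\frac{k^2\rho^2(1+\rho)^2}{v_0^2}\cdot\frac{\ell}{(v_0^2+2\rho\ell)^2}.
\]
This has a unique maximum at $\ell=v_0^2/(2\rho)$, which lies in $(0,2)$ when $\rho>3-2\sqrt2$. All the stated formulas follow in case (i).

In case (ii) we show that slower airspeeds do worse. Put $w=(X-\rho)/v_0$. Then
\[
A=\frac{k^2\rho^2}{v_0^3}A_0,\qquad A_0=\frac{(\re w^{-1}-1)^2}{1-\re w}.
\]
The maximum of $A_0$ on $|X|=1$ is $1+(3\rho-1)^2/(8\rho v_0)>1$. Let $\sigma=(s_0-\rho)/v_0\ge\frac34$ and $K=2\rho/v_0\ge2$. The constraint $|X|\ge s_0$ implies
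\[
|w|\ge\sigma,\qquad |w|^2+K\re w\ge\sigma(\sigma+K)>2 .
\]
There are three cases.
\begin{itemize}
\item If $y=\re w^{-1}>1$, then $y\le\frac43$ and $\re w\le1/y$. So $A_0\le y(y-1)<1$.
\item If $\re w=-x\le0$, then $|w|^2\ge2+2x$. So $A_0\le\big(1+\frac{x}{2+2x}\big)^2/(1+x)\le1$.
\item Otherwise $\re w>0$ and $\re w^{-1}\le1$. Increasing $|\im w|$ then strictly increases $A_0$, so a maximizer has $|X|=1$.
\end{itemize}
The maximizers are thus the same as in case (i).

In both cases $X^*$ is not real, so $\arg\frac{X^*-\rho}{X^*}\ne0$. Also $\Delta(X^*,z)\ne0$. Hence $\partial_{z_2}F\cdot\Delta\ne0$ at $X^*$ wherever $dk/dz_2\ne0$. This is \eqref{eq:nondeg}, and Theorem~\ref{thm:shape}(b) applies.
\end{proof}

Some limit on braking is necessary. At $X=s_0$ we have $A_0=(1-\sigma)/\sigma^2$, so a fly that can almost hover learns more cheaply by slowing down than by casting at full airspeed. Table~\ref{tab:angles} lists the casting angles.

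\begin{table}[ht]
\centering
\caption{Optimal casts at constant airspeed with the visual sensor \eqref{eq:vision}. Angles are measured from upwind. They do not depend on the gain or on the drift rates.}
\label{tab:angles}
\begin{tabular}{lccccc}
\toprule
Wind speed / airspeed, $\rho$ & $1/5$ & $1/3$ & $1/2$ & $3/4$ & $\to1$\\
\midrule
Heading, $x^*$ & $126.9^\circ$ & $70.5^\circ$ & $41.4^\circ$ & $16.6^\circ$ & $\to0^\circ$\\
Course over the ground & $135^\circ$ & $90^\circ$ & $69.3^\circ$ & $53.9^\circ$ & $\to45^\circ$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Under the conditions of Theorem~\ref{thm:vision}, the hypothesis of \cite{vB} holds in a strong form: a fly that only wants to move upwind must cast and surge in order to be asymptotically optimal. Each feature of the trajectory has its own cause. Offset drift raises the cost from $O(\eps)$ to order $\eps^{2/3}$. Angular encoding makes the maneuvers large and rare, because a small deviation $x$ costs $x^2/2$ and yields information of order only $x^4$. Gain drift makes them two-sided, because a cast to one side confuses a change of gain with a change of wind.

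The results suggest tests in closed-loop visual experiments. Adding a slow random rotation to the visual feedback increases $q_b$. In the model, this raises the time spent casting in proportion to $q^{1/3}$ and leaves the casting angle unchanged. The angle should instead vary with the ratio of wind speed to airspeed, as in Table~\ref{tab:angles}. No comparison with animal data is made here, and real casts also serve to find odor.

The analysis has several limits. It is asymptotic, with no error bound at a given drift rate. It fixes the casting angles and the time spent casting, but not the frequency of casts. The $\sqrt2$ rule depends on the sensor \eqref{eq:vision} and on noise that does not vary with speed. Other response curves, including the tangent of the drift angle used in \cite{vB}, are covered by Theorem~\ref{thm:cost} and Theorem~\ref{thm:shape}(a), and have their own best maneuvers. Inertia is neglected. This is consistent with the observer above, whose shortest holds last at least $c\,\eps^{-1/3}$ in physical time, but the lower bound is proved only for the quasi-steady model. Sideslip, asymmetric response curves and three-dimensional flight remain open.

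\begin{thebibliography}{99}
\bibitem{vBD} F. van Breugel and M. H. Dickinson, ``Plume-tracking behavior of flying \emph{Drosophila} emerges from a set of distinct sensory-motor reflexes,'' \emph{Curr. Biol.}, vol. 24, 2014.
\bibitem{BS} E. Balkovsky and B. I. Shraiman, ``Olfactory search at high Reynolds number,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 99, 2002.
\bibitem{infotaxis} M. Vergassola, E. Villermaux, and B. I. Shraiman, ```Infotaxis' as a strategy for searching without gradients,'' \emph{Nature}, vol. 445, 2007.
\bibitem{Kennedy} J. S. Kennedy, ``The visual responses of flying mosquitoes,'' \emph{Proc. Zool. Soc. Lond. A}, vol. 109, 1940.
\bibitem{vB} F. van Breugel, ``A nonlinear observability analysis of ambient wind estimation with uncalibrated sensors, inspired by insect neural encoding,'' arXiv:2106.03974, 2021.
\bibitem{PK} R. Preiss and E. Kramer, ``Mechanism of pheromone orientation in flying moths,'' \emph{Naturwissenschaften}, vol. 73, 1986.
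\bibitem{anemo} F. van Breugel, R. Jewell, and J. Houle, ``Active anemosensing hypothesis: how flying insects could estimate ambient wind direction through sensory integration and active movement,'' \emph{J. R. Soc. Interface}, vol. 19, 2022.
\bibitem{bounds} B. Cellini, B. Boyac{\i}o\u{g}lu, A. P. Lopez, and F. van Breugel, ``Discovering and exploiting active sensing motifs for estimation,'' arXiv:2511.08766, 2025.
\bibitem{SBC} E. D. Sontag, D. Biswas, and N. J. Cowan, ``An observability result related to active sensing,'' arXiv:2210.03848, 2022.
\bibitem{Chen} C. Chen, T. D. Murphey, and M. A. MacIver, ``Tuning movement for sensing in an uncertain world,'' \emph{eLife}, vol. 9, e52371, 2020.
\bibitem{Biswas} D. Biswas \emph{et al.}, ``Mode switching in organisms for solving explore-versus-exploit problems,'' \emph{Nat. Mach. Intell.}, vol. 5, 2023.
\bibitem{Feldbaum} A. A. Feldbaum, ``Dual control theory I,'' \emph{Autom. Remote Control}, vol. 21, 1960.
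\bibitem{GL} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{sharp} ``Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps,'' arXiv:2612.11287, 2026.
\bibitem{KR} G. Keller and S. Rady, ``Optimal experimentation in a changing environment,'' \emph{Rev. Econ. Stud.}, vol. 66, 1999.
\bibitem{KZ} N. B. Keskin and A. Zeevi, ``Chasing demand: Learning and earning in a changing environment,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{GillLevit} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{BZ} B. Z. Bobrovsky and M. Zakai, ``A lower bound on the estimation error for certain diffusion processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
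\bibitem{Bismut} J.-M. Bismut, ``Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 56, 1981.
\bibitem{ZS} I. Ziemann and H. Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.
\bibitem{KW} J. Kiefer and J. Wolfowitz, ``Stochastic estimation of the maximum of a regression function,'' \emph{Ann. Math. Statist.}, vol. 23, 1952.
\bibitem{Stone} C. J. Stone, ``Adaptive maximum likelihood estimators of a location parameter,'' \emph{Ann. Statist.}, vol. 3, 1975.
\bibitem{KWang} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol. 36, 2000.
\end{thebibliography}

\end{document}
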